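# An Optimal Dependency-Graph Test for Forgetting under Strong Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

Atoms cannot always be forgotten from an answer set program under *strong persistence*. Berthold, Gonçalves, Knorr and Leite (2019) gave a syntactic operator for forgetting one atom, together with a linear-time condition, *q-forgettability*, under which its result is exact. We determine how far such conditions can be extended if they inspect only the signed dependency graph on the atoms that occur in rule heads.

We show that a set of atoms can be forgotten from every program with a given graph if and only if the graph avoids one configuration, which we call a *dilemma*. This holds for propositional programs with disjunction, double negation and constraints. For non-disjunctive programs, we also characterise the graphs and elimination orders for which iterating the operator of Berthold et al. is always exact under non-disjunctive contexts. On every other graph and order, every single-atom operator that never loses answer sets fails for some program. Both criteria can be checked in linear time for a fixed number $k$ of forgotten atoms. In general they are coNP-complete and, under the Exponential Time Hypothesis, cannot be checked in time $2^{o(k)}$ times a polynomial.

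## 1 Introduction

Forgetting removes atoms from a knowledge base while keeping what it says about the other atoms. In Answer Set Programming (ASP), the usual standard of correctness is *strong persistence* (Knorr and Alferes 2014). It asks that the answer sets be preserved, up to the forgotten atoms, whatever rules over the remaining atoms are added later. This standard cannot always be met. A criterion $\Omega$ on HT-models describes exactly when it fails (Gonçalves et al. 2016), but deciding $\Omega$ is $\Sigma_3^P$-hard (Gonçalves et al. 2017).

It is therefore useful to have guarantees that can be read off the rules. Berthold et al. (2019) defined an operator $\mathsf f_{SP}$ that forgets one atom $q$ and is strongly persistent whenever any result can be. They also identified the *$q$-forgettable* programs, for which this is always the case. For sets of atoms, stratification gives a guarantee (Gonçalves et al. 2021). These results leave three questions open.

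- Both conditions are only sufficient. The program $\{q\leftarrow \mathit{not}\,\mathit{not}\,q;\ a\leftarrow q\}$ meets neither, although $q$ can be forgotten from it. What is the best condition of this kind?
- The operator $\mathsf f_{SP}$ can be applied repeatedly, but this may give a wrong result even when the whole set can be forgotten. Which elimination orders are safe, and could another operator make more of them safe?
- Can the best condition still be checked in linear time?

In this paper we answer these questions for tests that see only the set $V$ to be forgotten and the dependency graph of the program. The vertices of the graph are the atoms that occur in heads, and its arcs record positive, negative and doubly negative dependencies.

The obstruction is a *dilemma*: a choice among atoms of $V$ whose two outcomes can each contribute to deriving a remaining atom. If there is no dilemma, $V$ can be forgotten from every program with the given graph. If there is one, $V$ cannot be forgotten from some non-disjunctive program with that graph (Theorem 1). Absence of dilemmas is thus the most permissive sound graph test. It strictly extends both $q$-forgettability and stratification.

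For non-disjunctive programs and contexts, iteration is governed by *split* dilemmas, in which the two contributions travel along disjoint paths. An order is safe for $\mathsf f_{SP}$ exactly when none of its prefixes has a split dilemma. No operator that, like $\mathsf f_{SP}$, never loses answer sets is safe on any further order (Theorem 2).

Finally, both criteria take linear time for fixed $|V|$, but are coNP-complete in general (Theorem 3). Unless $\mathrm P=\mathrm{NP}$, a sound graph test for sets of atoms cannot be both optimal and polynomial.

Sec. 2 fixes notation. Sec. 3.1 introduces dilemmas, Sec. 3.2 states the characterisations, and Sec. 3.3 treats their complexity. Sec. 4 discusses related work and Sec. 5 concludes. The proofs are in Appendix A.

## 2 Preliminaries

A *program* is a finite set of propositional rules
$$H(r)\leftarrow B^+(r),\ \mathit{not}\,B^-(r),\ \mathit{not}\,\mathit{not}\,B^{--}(r),$$
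where the four components are sets of atoms and the head $H(r)$ is read disjunctively. We write $B(r)$ for the set of body literals and $\|P\|$ for the length of $P$. A rule is a *constraint* if its head is empty, *non-disjunctive* if $|H(r)|\le1$, and *normal* if moreover $B^{--}(r)=\emptyset$. It is a *self-cycle on $u$* if $u\in H(r)\cap B^{--}(r)$. We identify a set of atoms with the corresponding set of facts.

The signature $\Sigma$ is any finite set containing the atoms under discussion. Fresh atoms may be added to it, which does not affect the notions below.

The literals $u$ and $\mathit{not}\,\mathit{not}\,u$ are true in $I\subseteq\Sigma$ if $u\in I$, and $\mathit{not}\,u$ is true otherwise. The *reduct* $P^I$ consists of the rules $H(r)\leftarrow B^+(r)$ for those $r\in P$ with $B^-(r)\cap I=\emptyset$ and $B^{--}(r)\subseteq I$. A pair $\langle J,I\rangle$ with $J\subseteq I$ is an *HT-model* of $P$ if $I\models P$ and $J\models P^I$. The *answer sets*, collected in $\mathcal{AS}(P)$, are the sets $I$ that are minimal models of $P^I$. We put $\mathcal{AS}(P)_{\parallel V}=\{I\setminus V: I\in\mathcal{AS}(P)\}$.

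Let $V\subseteq\Sigma$. Atoms outside $V$ are *retained*, and a *context* is a program over the retained atoms. A program $Q$ over the retained atoms is *persistent for $\langle P,V\rangle$* on a class of contexts if
$$\mathcal{AS}(P\cup R)_{\parallel V}=\mathcal{AS}(Q\cup R)$$
for every $R$ in the class. It is *strongly persistent* if this holds for all contexts. If such a $Q$ exists, we say that $V$ *can be forgotten* from $P$.

We say that $Q$ *over-approximates* $\langle P,V\rangle$ if the inclusion $\subseteq$ holds for all contexts. A single-atom operator $\mathsf f$ is *over-approximating* if $\mathsf f(P,q)$ always over-approximates $\langle P,\{q\}\rangle$. This is property (wSP) of Gonçalves et al. (2017).

Let $Y\subseteq\Sigma\setminus V$. A set $A\subseteq V$ is *relevant for $Y$* if $Y\cup A\models P$ and no $A'\subsetneq A$ has $Y\cup A'\models P^{Y\cup A}$. For such $A$, let
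$$\mathcal M^{Y,A}=\{X\subseteq Y:\ X\cup A'\models P^{Y\cup A}\text{ for some }A'\subseteq A\}.$$
The instance $\langle P,V\rangle$ *satisfies $\Omega$* if, for some $Y$, the family of these sets $\mathcal M^{Y,A}$ is non-empty and has no least element under inclusion.

An *$\mathsf F_{SP}$-result* for $\langle P,V\rangle$ is a program over $\Sigma\setminus V$ with the following HT-models: the pairs $\langle X,Y\rangle$ such that $Y$ has a relevant set and $X\in\mathcal M^{Y,A}$ for every $A$ relevant for $Y$.

We use two published results on forgetting.

- **(F1)** The set $V$ can be forgotten from $P$ if and only if $\langle P,V\rangle$ does not satisfy $\Omega$. In that case every $\mathsf F_{SP}$-result is strongly persistent (Gonçalves et al. 2016; see also Gonçalves et al. 2017, Sec. 3).
- **(F2)** The program $\mathsf f_{SP}(P,q)$ is an $\mathsf F_{SP}$-result for $\langle P,\{q\}\rangle$ (Berthold et al. 2019, Thm. 1).

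Berthold et al. work with programs in a normal form in which, in particular, no rule is subsumed by another. Such a program is *$q$-forgettable* if it has no self-cycle on $q$, or contains the fact $q$, or mentions $q$ only in self-cycles on $q$.

## 3 An Optimal Test

### 3.1 On Dependencies and Forgetting

We begin with two ways in which forgetting can fail.

**Example 1.** Consider the standard example (Gonçalves et al. 2017)
$$q\leftarrow\mathit{not}\,\mathit{not}\,q\qquad a\leftarrow q\qquad b\leftarrow\mathit{not}\,q$$
with $V=\{q\}$. For $Y=\{a,b\}$, both $\{q\}$ and $\emptyset$ are relevant. The first derives $a$ and the second derives $b$. The two sets $\mathcal M^{Y,A}$ are incomparable, so $\Omega$ holds.

**Example 2.** Now let $V=\{q,g\}$ and consider
$$q\leftarrow\mathit{not}\,\mathit{not}\,q\qquad g\leftarrow q,b\qquad g\leftarrow\mathit{not}\,q,\,c\qquad a\leftarrow g.$$
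For $Y=\{a,b,c\}$, the relevant sets are $\{q,g\}$ and $\{g\}$. The first derives $a$ from $b$ and the second derives $a$ from $c$, so $\Omega$ holds again. Here $g$ is true in both cases, and only its derivation changes. If the last rule is replaced by $a\leftarrow\mathit{not}\,\mathit{not}\,g$, the derivation of $g$ no longer matters, and $V$ can be forgotten.

A graph criterion must therefore follow two things. A change of truth value can travel along any dependency. A change of derivation can travel only along positive ones.

**Definition 1 (Dependency graph).** A *graph* has a finite set of atoms as vertices. An *arc* from a vertex $u$ to a vertex $h$ is written $\ell\to h$, where $\ell$ is $u$, $\mathit{not}\,u$ or $\mathit{not}\,\mathit{not}\,u$. The arc is accordingly *positive*, *negative* or *doubly negative*.

The vertices of $G(P)$ are the atoms occurring in heads of $P$. A rule $r\in P$ contributes the following arcs from a vertex $u$.

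- If $r$ is a self-cycle on $u$, it contributes only the loop $\mathit{not}\,\mathit{not}\,u\to u$.
- Otherwise it contributes $\ell\to h$ for every literal $\ell\in B(r)$ on $u$ and every $h\in H(r)$. If $u\in H(r)$, it also contributes $\mathit{not}\,u\to h$ for every $h\in H(r)\setminus\{u\}$.

Constraints contribute no arcs. Paths and cycles are directed and simple, and loops count as cycles.

**Definition 2 (Choice).** Let $D_0,D_1\subseteq V$ be disjoint sets of vertices, and let $D=D_0\cup D_1$. For $u\in D_i$, the literals $u$ and $\mathit{not}\,\mathit{not}\,u$ have *colour* $i$, and $\mathit{not}\,u$ has colour $1-i$. An arc $\ell\to h$ from a vertex of $D$ has the colour of $\ell$.

The pair $(D_0,D_1)$ is a *choice* if, for $i=0,1$, each $v\in D_i$ can be assigned an incoming arc of colour $i$, its *parent arc*, so that the positive parent arcs form no cycle.

One may think of $D_i$ as the atoms that are true only in outcome $i$. Following parent arcs backwards from a vertex of $D$ always leads to a cycle. Along parent arcs, we pass between $D_0$ and $D_1$ exactly at the negative ones. Hence:

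> $(\ast)$ Every cycle of parent arcs lies in $V$, contains a non-positive arc, and has an even number of negative arcs.

**Definition 3 (Dilemma).** An *outlet of colour $i$* of a choice consists of an arc $\ell\to h_1$ of colour $i$, followed by a path $h_1\to\dots\to h_m$ of positive arcs. Here $m\ge1$, the atoms $h_1,\dots,h_{m-1}$ lie in $V\setminus D$, and $h_m$ is retained. The *vertices* of the outlet are $h_1,\dots,h_m$.

A *dilemma* of $V$ is a choice together with an outlet of each colour. It is *split* if the two outlets have no vertex in common.

**Example 3.** In Examples 1 and 2, the pair $(\{q\},\emptyset)$ is a choice. In Example 1, the outlets $q\to a$ and $\mathit{not}\,q\to b$ form a split dilemma. In Example 2, the outlets $q\to g\to a$ and $\mathit{not}\,q\to g\to a$ form a dilemma that is not split.

**Example 4.** For $V=\{p,q\}$, the unstratified program
$$p\leftarrow\mathit{not}\,q\qquad q\leftarrow\mathit{not}\,p\qquad a\leftarrow p\qquad b\leftarrow\mathit{not}\,q$$
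has no dilemma, since both outlets of a non-empty choice have the same colour.

There is also no dilemma in any program in which all arcs from $V$ to retained atoms are negative arcs from one and the same atom. The rules inside $V$ may then contain any number of disjunctions and cycles.

### 3.2 The Characterisation

Every graph $G$ is the graph of a program. Choose a fresh retained atom $z_e$ for every arc $e$ and $z_v$ for every vertex $v$. We call these atoms *guards*, and put
$$P_G=\{h\leftarrow \ell,z_e:\ e=(\ell\to h)\text{ an arc of }G\}\ \cup\ \{v\leftarrow z_v:\ v\text{ a vertex of }G\}.$$
Then $G(P_G)=G$. The program $P_G$ is non-disjunctive, and it is normal if $G$ has no doubly negative arc.

**Theorem 1.** *For every graph $G$ and set of atoms $V$, the following are equivalent.*

1. *$V$ has no dilemma in $G$.*
2. *$V$ can be forgotten from every program $P$ with $G(P)=G$.*
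3. *$V$ can be forgotten from $P_G\cup C$ for every set $C$ of at most three constraints.*

So testing for dilemmas is sound, and a sound test that depends only on $G(P)$ and $V$ can accept nothing more. By $(\ast)$, the test accepts all stratified normal programs, whatever $V$ is. For one atom it takes the following form.

**Corollary 1.** *Let $P'$ consist of the rules of $P$ that are not self-cycles on $q$ and have a head atom other than $q$. Then $\{q\}$ has a dilemma in $G(P)$ if and only if all of the following hold:*

- *$P$ has a self-cycle on $q$;*
- *some rule of $P'$ has $q$ or $\mathit{not}\,\mathit{not}\,q$ in its body;*
- *some rule of $P'$ has $\mathit{not}\,q$ in its body or $q$ in its head.*

*In particular, $\{q\}$ has no dilemma if $P$ is $q$-forgettable.*

We turn to iteration. Fix an order $v_1,\dots,v_k$ of $V$, and let $V_j=\{v_1,\dots,v_j\}$. For a single-atom operator $\mathsf f$, put $\mathsf f^0(P)=P$ and $\mathsf f^j(P)=\mathsf f(\mathsf f^{j-1}(P),v_j)$. Theorem 1 tells us when every intermediate result is exact.

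**Corollary 2.** *No $V_j$ has a dilemma in $G$ if and only if, for every $P$ with $G(P)=G$ and every $j$, the program $\mathsf f_{SP}^j(P)$ is strongly persistent for $\langle P,V_j\rangle$.*

Usually only the final result matters, and it may be right although some intermediate results are not. For non-disjunctive programs, the next theorem says exactly which intermediate failures are harmless.

**Theorem 2.** *For every graph $G$ and order $v_1,\dots,v_k$ of $V$, the following are equivalent, where $P$ ranges over the non-disjunctive programs with $G(P)=G$.*

- *(a) No $V_j$, $1\le j\le k$, has a split dilemma in $G$.*
- *(b) For every $P$, the program $\mathsf f_{SP}^k(P)$ is persistent for $\langle P,V\rangle$ on non-disjunctive contexts.*
- *(c) There is an over-approximating operator $\mathsf f$ such that, for every $P$ and every set $F$ of retained facts, $\mathsf f^k(P)\cup F$ has an answer set only if $P\cup F$ has one.*

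*Moreover, $\mathsf f_{SP}^k(P)$ is strongly persistent for every $P$ if and only if (a) holds and $V$ has no dilemma.*

Condition (c) asks for very little. If it fails, every over-approximating operator turns some inconsistent program into a consistent one. If it holds, $\mathsf f_{SP}$ is already exact on all non-disjunctive contexts. In this sense $\mathsf f_{SP}$ cannot be improved on any graph or order.

**Example 5.** In Example 2, the order $q,g$ satisfies (a). Two applications of $\mathsf f_{SP}$ therefore give a result that is exact on all non-disjunctive contexts, although no strongly persistent result exists.

**Example 6.** Let $V=\{q,g,h\}$ and consider
$$q\leftarrow\mathit{not}\,\mathit{not}\,q\qquad g\leftarrow q\qquad h\leftarrow\mathit{not}\,q\qquad a\leftarrow\mathit{not}\,g.$$
The set $V$ has no dilemma, and every order ending in $q$ satisfies (a). Such an order gives a strongly persistent result for every non-disjunctive program with this graph. An order starting with $q$ violates (a). Indeed, adding $\leftarrow\mathit{not}\,g$ and $\leftarrow\mathit{not}\,h$ makes the program inconsistent, yet forgetting $q$ creates the answer set $\{g,h\}$.

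**Example 7.** Theorem 2 does not extend to disjunctive programs. Let $V=\{q\}$ and let $P$ be
$$q\leftarrow\mathit{not}\,\mathit{not}\,q\qquad h\leftarrow q,b\qquad h\leftarrow\mathit{not}\,q,\,c$$
$$b\vee c\leftarrow\qquad b\leftarrow h\qquad c\leftarrow h\qquad\leftarrow\mathit{not}\,h.$$
All outlets end in $h$, so no dilemma is split. Only $Y=\{b,c,h\}$ has relevant sets, with $\mathcal M^{Y,\emptyset}=\{\{b\},Y\}$ and $\mathcal M^{Y,\{q\}}=\{\{c\},Y\}$. Thus $P$ has no answer set, whereas $\mathsf f_{SP}(P,q)$ has the answer set $Y$.

### 3.3 Properties

The linear-time bound for $q$-forgettability extends to the optimal tests for any fixed number of atoms, but the dependence on that number is exponential. Recall that the Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, 3-SAT on $n$ variables cannot be decided in time $O(2^{\varepsilon n})$.

**Theorem 3.** *Given $P$ and an ordered set $V$ of $k\ge1$ atoms, consider deciding whether $V$ has no dilemma in $G(P)$, and deciding whether condition (a) of Theorem 2 holds for $G(P)$.*

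1. *Both problems can be solved in time $O(k\|P\|+k^23^k)$.*
2. *Both are coNP-complete, even for normal programs with three occurrences of negation.*
3. *Under ETH, neither can be solved in time $2^{o(k)}\|P\|^{O(1)}$.*

The hard instances have just one cycle as in $(\ast)$, and it has length two. The difficulty therefore lies in the outlets. These instances do contain positive cycles. Without positive cycles we have a weaker lower bound.

**Proposition 1.** *Deciding whether a digraph has a cycle of even length reduces in linear time to deciding whether $V$ has a dilemma in $G(P)$, for normal programs $P$ whose graph has no cycle of positive arcs.*

The even cycle problem is equivalent to Pólya's permanent problem. It is solvable in polynomial time by a deep structure theorem (Robertson et al. 1999; McCuaig 2004).

One might hope that on some graphs with a dilemma, a closer look at the rules would decide $\Omega$ efficiently. Unless $\mathrm P=\mathrm{NP}$, there is no such graph.

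**Proposition 2.** *Fix $G$ and $V$. On programs $P$ with $G(P)=G$, the instance $\langle P,V\rangle$ never satisfies $\Omega$ if $V$ has no dilemma. Otherwise, deciding whether it does is NP-complete.*

## 4 Related Work

Earlier syntactic guarantees concern either one atom or programs without recursion through negation. Knorr and Alferes (2014) noticed the role of self-cycles and introduced $q$-forgettability, which Berthold et al. (2019) extended to disjunctive heads. Gonçalves et al. (2021) obtained a guarantee for sets of atoms in stratified programs. Theorem 1 admits arbitrary sets, disjunction and unstratified negation, and it adds a converse. We know of no earlier characterisation of the graphs that guarantee strong persistence.

A second line of work studies the semantic limits of forgetting (Gonçalves et al. 2016, 2017, 2020), including the fact that it cannot in general be done one atom at a time. Berthold (2022) gave syntactic operators that forget a whole set at once. Theorem 1 certifies the result of any $\mathsf F_{SP}$ operator, including his, while Theorem 2 says when the single-atom operator suffices for non-disjunctive programs. Saribatur and Woltran (2024) generalised $\Omega$ to contexts over a restricted set of atoms. Theorem 2 restricts the form of the context rules instead.

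Aguado et al. (2019, 2024) avoid the impossibility by extending the language with *forks*. They also show cases where the fork obtained by forgetting one atom reduces to a program. These may overlap with the sufficient condition in Corollary 1, for which we claim no priority.

It is well known that several answer sets of a normal program require an even cycle through negation (You and Yuan 1994; Lin and Zhao 2004). Lemma 2 below adapts the idea behind this, which also appears for fixed points of Boolean networks (Aracena 2008). Excluding such cycles makes relevant sets unique, much like the "enough visible atoms" condition of Janhunen and Oikarinen (2007). Uniqueness is more than forgetting needs, and the outlets account for the difference. Fichte and Szeider (2015) proved hardness results for program classes defined by forbidden even cycles. Our reduction is in the same spirit, but in our instances the even cycle is given.

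## 5 Conclusions

Dilemmas mark the exact limit of what the dependency graph on head atoms can guarantee about strong persistence. Split dilemmas mark the corresponding limit for atom-by-atom forgetting with non-disjunctive programs and contexts, and $\mathsf f_{SP}$ attains it among over-approximating operators. The resulting tests are linear for a fixed number of atoms and coNP-complete in general.

Two questions remain open. We do not know whether dilemmas can be found in polynomial time in graphs without positive cycles. Nor do we know the exact condition under which the final result of iteration is correct for disjunctive programs, where Corollary 2 gives a sufficient one.

## Appendix A Proofs

We prove the results in the order of the text. The proofs use Lemmas 1–5, which come at the end and do not depend on those results.

**Proof of Theorem 1.** (1)⇒(2). Suppose $G(P)=G$ and $V$ cannot be forgotten from $P$. By (F1), for some $Y$ the sets $\mathcal M^{Y,A}$ form a finite non-empty family with no least element. This family is not a chain, so there are relevant $A_0,A_1$ such that $\mathcal M^{Y,A_0}$ and $\mathcal M^{Y,A_1}$ are incomparable. By Lemma 2, $(A_0\setminus A_1,A_1\setminus A_0)$ is a choice. By Lemma 3, it has an outlet of each colour.

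(2)⇒(3) holds because $G(P_G\cup C)=G$. (3)⇒(1) follows from Lemma 5(i) and (F1). ∎

**Proof of Corollary 1.** In a choice with $D=\{q\}$, the parent arc of $q$ is a loop. It cannot be positive, and a negative loop has the wrong colour. So such a choice exists exactly when $P$ has a self-cycle on $q$. Say $q\in D_0$. The outlets are then the single arcs from $q$ to other vertices. By Definition 1, the second condition says that one of them has colour 0, and the third that one has colour 1.

Let $P$ be $q$-forgettable. If $P$ contains the fact $q$, it has no self-cycle on $q$, since the fact would subsume it. So either the first condition fails, or $q$ occurs only in self-cycles and the second fails. ∎

**Proof of Corollary 2.** Suppose no $V_j$ has a dilemma, and use induction on $j$. The case $j=0$ is trivial. If $\mathsf f_{SP}^{j-1}(P)$ is strongly persistent for $\langle P,V_{j-1}\rangle$, then $\mathsf f_{SP}^{j}(P)$ is an $\mathsf F_{SP}$-result for $\langle P,V_j\rangle$, by (F2) and Lemma 1(iii). It is strongly persistent by Theorem 1 and (F1). The converse is immediate from Theorem 1. ∎

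**Proof of Theorem 2.** (a)⇒(b). We show by induction that $\mathsf f_{SP}^j(P)$ is an $\mathsf F_{SP}$-result for $\langle P,V_j\rangle$ and is persistent on non-disjunctive contexts. This is trivial for $j=0$. In the inductive step, the first claim follows from (F2) and Lemma 1(iii), and the second then follows from Lemma 4.

(b)⇒(c). Take $\mathsf f=\mathsf f_{SP}$, which is over-approximating by (F2) and Lemma 1(ii).

(c)⇒(a). Suppose $V_j$ has a split dilemma, and let $\mathsf f$ be over-approximating. Apply Lemma 5 to $V_j$, with all fresh atoms outside $V$, to obtain $P$ and $F$. Then $P\cup F$ has no answer set. Over-approximation composes, so $\mathsf f^j(P)$ over-approximates $\langle P,V_j\rangle$. By Lemma 5(ii), $\mathsf f^j(P)\cup F$ has an answer set. Since $F\cap V=\emptyset$, each later step preserves the existence of an answer set under $F$. Hence (c) fails.

For the last statement, suppose (a) holds and $V$ has no dilemma. The induction above shows that $\mathsf f_{SP}^k(P)$ is an $\mathsf F_{SP}$-result for $\langle P,V\rangle$. It is strongly persistent by Theorem 1 and (F1). Conversely, strong persistence for every $P$ implies (b), and hence (a). It also excludes a dilemma of $V$, because the program of Lemma 5 is non-disjunctive. ∎

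**Proof of Theorem 3.** *The algorithm.* Arcs from vertices outside $V$ play no role. For each literal on an atom of $V$, keep all its arcs into $V$ and two of its arcs to vertices outside $V$, or all of these if there are fewer.

This preserves the existence of dilemmas and of split dilemmas for every $V_j$. A discarded arc can only be the last arc of an outlet. It can be replaced by one of the two kept arcs, chosen to avoid the end of the other outlet. The reduced graph has $O(k^2)$ arcs. It can be built in time $O(k\|P\|)$, since two head atoms outside $V$ per rule suffice.

Now try the $3^k$ pairs $(D_0,D_1)$. Mark each vertex of $D_i$ that has a non-positive incoming arc of colour $i$, and propagate the marks along positive arcs inside $D_i$. The pair is a choice exactly when all of $D$ is marked. Outlets are found by graph search. Two disjoint outlets are found by a flow computation of value two, with unit vertex capacities and one unit source per colour.

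Each pair takes time $O(k^2)$. Doing the same for all prefixes takes time $O(k^2\sum_{j\le k}3^j)=O(k^23^k)$. This proves part 1. A dilemma, together with the index $j$ where needed, is a polynomial certificate, so both problems are in coNP.

*Hardness.* Let $\Gamma$ be a digraph with distinct vertices $s_0,t_0,s_1,t_1$. It is NP-complete to decide whether $\Gamma$ has vertex-disjoint paths from $s_0$ to $t_0$ and from $s_1$ to $t_1$ (Fortune et al. 1980).

Form $G$ by regarding the arcs of $\Gamma$ as positive and adding new vertices $p,q,a_0,a_1$ with the arcs
$$\mathit{not}\,p\to q,\quad\mathit{not}\,q\to p,\quad q\to a_0,\quad q\to s_0,\quad\mathit{not}\,t_0\to s_1,\quad t_1\to a_1.$$
Let $V$ consist of all vertices except $a_0,a_1$, ordered with $q$ last. The program $P_G$ is normal and has three occurrences of negation.

Suppose the disjoint paths exist. Let $D_0$ consist of $q$ and the vertices of the first path, and $D_1$ of $p$ and the vertices of the second. As parent arcs take the three negative arcs, $q\to s_0$, and the arcs of the two paths. This is a choice, and $q\to a_0$ and $t_1\to a_1$ make it a split dilemma.

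Conversely, the only arcs entering $p$ or $q$ are those of the cycle on $p,q$. Every other cycle therefore has either no non-positive arc or exactly one negative arc. By $(\ast)$, in every non-empty choice all parent chains lead back to the cycle on $p,q$. In particular, no proper prefix of $V$ has a dilemma.

Suppose $V$ has a dilemma, and assume by symmetry that $q\in D_0$. The outlet of colour 1 starts with an arc from some $u\in D$. We have $u\ne p$, since the only arc from $p$ enters $q\in D$. The parent arcs give a path from $q$ to $u$ inside $D\setminus\{p\}$, possibly of length zero. Appending the outlet gives a simple path from $q$ to a retained vertex.

Since $q\in D_0$ and the outlet has colour 1, this path contains a negative arc. That arc must be $\mathit{not}\,t_0\to s_1$. So the path has the form $q,s_0,\dots,t_0,s_1,\dots,t_1,a_1$, and it contains the two disjoint paths. This proves part 2 for both problems.

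The reduction of Fortune et al. from 3-SAT uses one gadget of constant size per occurrence of a literal. Hence $k=O(n+m)$ for a formula with $n$ variables and $m$ clauses. Under ETH, 3-SAT cannot be solved in time $2^{o(n+m)}$ (Impagliazzo et al. 2001). Part 3 follows. ∎

**Proof of Proposition 1.** Let $V$ be the vertex set of the digraph, and make all its arcs negative. Add retained vertices $a_0,a_1$ and the arcs $v\to a_0$ and $\mathit{not}\,v\to a_1$ for all $v\in V$. Call this graph $G$, and take $P=P_G$.

By $(\ast)$, a dilemma yields a cycle of even length. Conversely, assigning the vertices of an even cycle alternately to $D_0$ and $D_1$ gives a choice. Any of its vertices has outlets of both colours. ∎

**Proof of Proposition 2.** The first claim is Theorem 1 with (F1).

Since $V$ is fixed, relevance and membership in $\mathcal M^{Y,A}$ can be decided in polynomial time. To certify $\Omega$, guess a set $Y$ that has a relevant set. For each relevant $A$, guess a relevant $A'$ and a member of $\mathcal M^{Y,A}\setminus\mathcal M^{Y,A'}$. So the problem is in NP.

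For hardness, let $P$ be the program of Lemma 5, and let $\varphi$ be a CNF formula on a set $W$ of fresh atoms. Add to $P$ one constraint per clause, forbidding its violation. The graph does not change.

If $Y\cap W\not\models\varphi$, then $Y$ has no relevant set. Otherwise $Y$ has the same relevant sets as $Y\setminus W$ has in $P$. Moreover, $X\subseteq Y$ lies in the new $\mathcal M^{Y,A}$ exactly when $X\setminus W$ lies in the old $\mathcal M^{Y\setminus W,A}$. So the new program satisfies $\Omega$ exactly when $\varphi$ is satisfiable. ∎

It remains to prove the lemmas. The first collects standard consequences of the definitions. For $X\subseteq Y$, we use the context of Lifschitz et al. (2001),
$$T_{X,Y}=X\cup\{y\leftarrow y':\ y,y'\in Y\setminus X\}.$$
Its models contained in $Y$ are exactly $X$ and $Y$.

**Lemma 1.** *Let $R$ be a context and $Y\subseteq\Sigma\setminus V$.*

*(i) We have $Y\in\mathcal{AS}(P\cup R)_{\parallel V}$ if and only if $Y\models R$ and, for some relevant $A$, the only model of $R^Y$ in $\mathcal M^{Y,A}$ is $Y$.*

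*(ii) Let $Q$ be an $\mathsf F_{SP}$-result for $\langle P,V\rangle$. Then $Y\in\mathcal{AS}(Q\cup R)$ if and only if $Y\models R$, some set is relevant for $Y$, and the only model of $R^Y$ in $\bigcap_A\mathcal M^{Y,A}$ is $Y$, where $A$ ranges over the relevant sets. In particular, $Q$ over-approximates $\langle P,V\rangle$.*

*(iii) Let $W\subseteq V$, and let $P'$ be persistent for $\langle P,W\rangle$ on non-disjunctive contexts. Then every $\mathsf F_{SP}$-result for $\langle P',V\setminus W\rangle$, over the signature $\Sigma\setminus W$, is one for $\langle P,V\rangle$.*

*Proof.* (i) The set $Y\cup A$ is an answer set of $P\cup R$ exactly when it is a model of $P\cup R$ and no proper subset satisfies $P^{Y\cup A}\cup R^Y$. For subsets with retained part $Y$, this is the relevance of $A$. For subsets with a smaller retained part, it is the stated condition on $\mathcal M^{Y,A}$.

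(ii) The equivalence follows from the HT-models of $Q$, and the last claim follows by comparison with (i).

(iii) By (i), $Y$ has a relevant set exactly when $Y\in\mathcal{AS}(P\cup T_{Y,Y})_{\parallel V}$. For $X\subsetneq Y$, some relevant $A$ has $X\notin\mathcal M^{Y,A}$ exactly when $Y\in\mathcal{AS}(P\cup T_{X,Y})_{\parallel V}$. The HT-models of an $\mathsf F_{SP}$-result are thus determined by the projected answer sets under non-disjunctive contexts. These agree for $\langle P,V\rangle$ and $\langle P',V\setminus W\rangle$. ∎

In Lemmas 2–4, given sets $A_0,A_1$ relevant for the same $Y$, we write
$$I_i=Y\cup A_i,\qquad D_i=A_i\setminus A_{1-i},\qquad D=D_0\cup D_1.$$
Every atom of a relevant set is a vertex of $G(P)$, because an atom that occurs in no head can be removed from any model of a reduct. A literal has colour $i$ exactly when it is true in $I_i$ and false in $I_{1-i}$.

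**Lemma 2.** *If $A_0,A_1$ are relevant for $Y$, then $(D_0,D_1)$ is a choice in $G(P)$.*

*Proof.* Let $\emptyset\ne S\subseteq D_i$. We claim that some vertex of $S$ has an incoming arc of colour $i$ that is not a positive arc from $S$.

By relevance, $I_i\setminus S\not\models P^{I_i}$. So some rule $r$ has its body true in $I_i$, with $B^+(r)\cap S=\emptyset$ and $H(r)\cap I_i\subseteq S$. Since $I_i\models r$, there is some $v\in H(r)\cap S$.

Suppose $B(r)$ is false in $I_{1-i}$. Then it contains a literal $\ell$ of colour $i$, on an atom $u$. If $r$ is a self-cycle on $u$, then $u\in H(r)\cap I_i\subseteq S$, and the loop $\mathit{not}\,\mathit{not}\,u\to u$ proves the claim. Otherwise the arc $\ell\to v$ does, because $B^+(r)\cap S=\emptyset$.

Suppose instead that $B(r)$ is true in $I_{1-i}$. Then there is some $u\in H(r)\cap I_{1-i}$. As $u\notin S$, we have $u\notin I_i$, so $u\in D_{1-i}$ and $u\notin B^{--}(r)$. The arc $\mathit{not}\,u\to v$ proves the claim.

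Start with $S=D_i$, take the arc from the claim as the parent arc of its end vertex, remove that vertex from $S$, and repeat. Each positive parent arc starts at a vertex of $D_i$ removed earlier. So these arcs form no cycle. ∎

**Lemma 3.** *If $A_0,A_1$ are relevant for $Y$ and $\mathcal M^{Y,A_{1-i}}\not\subseteq\mathcal M^{Y,A_i}$, then $(D_0,D_1)$ has an outlet of colour $i$.*

*Proof.* By symmetry let $i=0$. Take $X\in\mathcal M^{Y,A_1}\setminus\mathcal M^{Y,A_0}$ and a model $J_1\subseteq I_1$ of $P^{I_1}$ with $J_1\setminus V=X$.

Let $Z$ be the set of atoms of $A_0\cap A_1$ from which a path of positive arcs leads to a retained vertex, with all vertices but the last in $A_0\cap A_1$. It suffices to find an arc of colour 0 into $Y\cup Z$. Put
$$J_0=X\cup(A_0\setminus Z)\cup(J_1\cap Z).$$
Then $D_0\subseteq J_0\subseteq I_0$ and $J_1\cap I_0\subseteq J_0$.

Since $X\notin\mathcal M^{Y,A_0}$, we have $J_0\not\models P^{I_0}$. So some rule $r$ has its body true in $I_0$, with $B^+(r)\subseteq J_0$ and $H(r)\cap J_0=\emptyset$. Choose $h\in H(r)\cap I_0$. Then $h\in I_0\setminus J_0\subseteq Y\cup Z$.

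Any atom on which $r$ is a self-cycle lies in $I_0\setminus J_0$. Hence $r$ is not a self-cycle on any atom of $D\cup B^+(r)$, and the second clause of Definition 1 applies to all these atoms.

If $B(r)$ is false in $I_1$, it contains a literal $\ell$ of colour 0, and $\ell\to h$ is the required arc.

Otherwise, each $p\in B^+(r)\cap V$ lies in $A_0\cap A_1$ and has a positive arc to $h$. Thus $p\in Z\cap J_0\subseteq J_1$. The other atoms of $B^+(r)$ lie in $X$, so $B^+(r)\subseteq J_1$. Since $J_1\models P^{I_1}$, there is some $u\in H(r)\cap J_1$. From $u\notin J_0$ and $J_1\cap I_0\subseteq J_0$ we get $u\in D_1$. Then $\mathit{not}\,u\to h$ is the required arc. ∎

**Lemma 4.** *Let $P$ be non-disjunctive, and suppose $V$ has no split dilemma in $G(P)$. Then every $\mathsf F_{SP}$-result $Q$ for $\langle P,V\rangle$ is persistent on non-disjunctive contexts.*

*Proof.* Suppose not. By Lemma 1(ii), there are a non-disjunctive context $R$ and a set $Y\in\mathcal{AS}(Q\cup R)\setminus\mathcal{AS}(P\cup R)_{\parallel V}$. Then $Y\models R$, and $Y$ has a relevant set. We construct a split dilemma.

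*Closures.* For relevant $A$ and $X\subseteq Y$, let $C_A(X)$ be the least set $C$ that contains $h$ whenever $P^{Y\cup A}$ has a rule $h\leftarrow B$ with $B\subseteq X\cup(C\cap V)$. Retained body atoms are thus read from $X$ only. The set $C_A(X)$ is contained in $Y\cup A$ and is monotone in $X$. We have
$$X\in\mathcal M^{Y,A}\iff C_A(X)\setminus V\subseteq X.\tag{1}$$
Indeed, every model of the reduct with retained part $X$ contains $C_A(X)$. Conversely, if the right side holds, then $X\cup(C_A(X)\cap V)$ satisfies all rules of the reduct that have a head. It satisfies the constraints because it is a subset of the model $Y\cup A$.

By (1), $\mathcal M^{Y,A}$ is closed under intersection. So is the family of models of $R^Y$, and both families contain $Y$. Let $M_A$ be their least common member. By Lemma 1(i), $M_A\ne Y$ for every relevant $A$.

*Two relevant sets.* Choose $A_0$ such that $M_0=M_{A_0}$ is maximal under inclusion. The set $M_0$ is a model of $R^Y$ different from $Y$. By Lemma 1(ii), some relevant $A_1$ has $M_0\notin\mathcal M^{Y,A_1}$. Write $M_1=M_{A_1}$ and $C_i=C_{A_i}$.

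We have $M_1\ne M_0$, so maximality gives $M_0\not\subseteq M_1$. Hence $N=M_0\cap M_1$ is a model of $R^Y$ strictly contained in $M_0$, and therefore $N\notin\mathcal M^{Y,A_0}$. Define
$$S_0=C_0(N)\setminus C_1(N),\qquad S_1=C_1(M_0)\setminus C_0(M_0).$$
These sets are disjoint, because $C_0(N)\subseteq C_0(M_0)$.

Each of them contains a retained atom. By (1), some retained $a\in C_0(N)$ is not in $N$. We have $a\in C_0(M_0)\setminus V\subseteq M_0$, so $a\notin M_1$. Since $C_1(N)\setminus V\subseteq C_1(M_1)\setminus V\subseteq M_1$, it follows that $a\in S_0$. Likewise, some retained $a'\in C_1(M_0)$ is not in $M_0$. Since $C_0(M_0)\setminus V\subseteq M_0$, we get $a'\in S_1$.

*Two outlets.* We find an outlet of colour $i$ whose vertices lie in $S_i$. Write $S_i=C_i(X)\setminus C_{1-i}(X)$, where $X$ is $N$ or $M_0$. Let $h\in S_i\cap I_0\cap I_1$, initially a retained atom of $S_i$. Let $r$ be a rule by which $h$ first enters $C_i(X)$ in the usual bottom-up construction. Its body is true in $I_i$.

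If $B(r)$ is false in $I_{1-i}$, it contains a literal $\ell$ of colour $i$. The atom of $\ell$ lies in $D$ and so differs from $h$. Thus $\ell\to h$ is an arc, and we stop.

Otherwise $h\leftarrow B^+(r)$ also belongs to $P^{I_{1-i}}$, and $B^+(r)\subseteq I_0\cap I_1$. Since $h\notin C_{1-i}(X)$, some $p\in B^+(r)\cap V$ is not in $C_{1-i}(X)$. This atom lies in $S_i\cap A_0\cap A_1$ and entered $C_i(X)$ before $h$. We record the positive arc $p\to h$ and continue with $p$.

The process terminates, visits no vertex twice, and yields the required outlet. By Lemma 2, $(D_0,D_1)$ is a choice. Since $S_0\cap S_1=\emptyset$, we have a split dilemma, a contradiction. ∎

**Lemma 5.** *Suppose $V$ has a dilemma in $G$. There is a set $C$ of at most three constraints such that $P=P_G\cup C$ has the following properties.*

*(i) The instance $\langle P,V\rangle$ satisfies $\Omega$.*

*(ii) If the dilemma is split, there is a set $F$ of facts over the fresh atoms such that $P\cup F$ has no answer set, while $Q\cup F$ has one for every $Q$ that over-approximates $\langle P,V\rangle$.*

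*Proof.* Fix the choice $(D_0,D_1)$ and its parent arcs. If the outlets meet, let the outlet of colour 1 follow that of colour 0 from the first vertex at which it meets it. The two outlets are now disjoint, or share exactly a final segment.

Let the outlet of colour $i$ have first arc $e_i$, with literal $\ell_i$, vertex set $O_i$ and last vertex $a_i$. With one more fresh retained atom $z$, let $C$ consist of
$$\leftarrow\ell_0,\ell_1,z\qquad\leftarrow\mathit{not}\,a_0,\,z\qquad\leftarrow\mathit{not}\,a_1,\,z.$$
Call the parent arcs and the arcs of the two outlets *active*, and likewise their rules in $P_G$. Put
$$F=\{z\}\cup\{z_e: e\text{ active}\},\qquad Y=F\cup\{a_0,a_1\},\qquad A_i=D_i\cup(O_i\cap V).$$
The inactive rules of $P_G$ have guards outside $Y$, so they are satisfied in all interpretations considered below.

*Each $A_i$ is relevant for $Y$.* A coloured literal is true in $Y\cup A_i$ exactly when its colour is $i$. The active arcs of colour $i$ end in $D_i\cup O_i\subseteq Y\cup A_i$. An active arc without a colour is a positive arc from some $p\in V\setminus D$. If $p\in A_i$, then $p\in O_i$, and the arc also ends in $O_i$, since the outlets do not separate after meeting. The three constraints hold as well. Hence $Y\cup A_i\models P$.

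The arc $e_{1-i}$ has colour $1-i$, so it is neither a parent arc of a vertex of $D_i$ nor an arc of the outlet of colour $i$. Induction along the acyclic positive parent arcs, and then along that outlet, gives:
$$\text{every model of }P^{Y\cup A_i}\text{ that contains }F\setminus\{z_{e_{1-i}}\}\text{ contains }D_i\cup O_i.\tag{2}$$
In particular, $A_i$ is relevant.

*Proof of (i).* Let $X_i=Y\setminus\{a_i,z_{e_{1-i}}\}$. By (2), $X_i\notin\mathcal M^{Y,A_i}$.

Let $A$ be any set relevant for $Y$. By the first constraint, $\ell_i$ is false in $Y\cup A$ for some $i$. We check that $J=X_i\cup(A\cap D)$ satisfies $P^{Y\cup A}$.

- The constraints hold, because $J\subseteq Y\cup A$.
- If the rule of a parent arc is in the reduct and its positive body lies in $J$, then its body is true in $Y\cup A$. Its head therefore lies in $A\cap D$.
- The rule of $e_i$ does not apply, because $\ell_i$ is false in $Y\cup A$.
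- The rule of $e_{1-i}$ does not apply, because its guard is not in $J$.
- Every other active rule has a positive body atom in $V\setminus D$, which is not in $J$.

So $X_i\in\mathcal M^{Y,A}$, and hence $\mathcal M^{Y,A}\not\subseteq\mathcal M^{Y,A_i}$. No $\mathcal M^{Y,A}$ is least, and $\Omega$ holds.

*Proof of (ii).* Suppose $I$ is an answer set of $P\cup F$. Every atom of $I$ is the head of a rule whose body is true in $I$. Hence the fresh atoms in $I$ are exactly those of $F$, and the constraints give $a_0,a_1\in I$. The outlets are disjoint and avoid $D$, so each of their vertices is the head of exactly one active rule. Walking back along both outlets shows that $\ell_0$ and $\ell_1$ are true in $I$. This violates the first constraint.

Now let $Q$ over-approximate $\langle P,V\rangle$, and let $F\subseteq X\subsetneq Y$. Then $X$ omits some $a_i$, so $X\notin\mathcal M^{Y,A_i}$ by (2). By Lemma 1(i),
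$$Y\in\mathcal{AS}(P\cup T_{X,Y})_{\parallel V}\subseteq\mathcal{AS}(Q\cup T_{X,Y}).$$
Thus $Y\models Q$ and $X\not\models Q^Y$. As this holds for every such $X$, including $X=F$, the set $Y$ is an answer set of $Q\cup F$. ∎
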